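\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Sampling with rough non-integrable kernels]
{Sampling and reconstruction in reproducing kernel subspaces of $L^p(\Rd)$
with rough non-integrable kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\le s<2<q\le\infty$ be conjugate exponents. Let $T$ be an idempotent
integral operator, bounded on $L^s(\Rd)$ and $L^q(\Rd)$, whose kernel is
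bounded and has rows and columns bounded in $L^s(\Rd)$. No regularity,
off-diagonal decay or translation invariance is assumed, and for $q<\infty$
the rows need not be integrable. Given a partition of $\Rd$ into cells of small
volume, we show that one point can be chosen in each cell so that, for every
$s<p<q$, the weighted samples give the norm of each signal in $T(L^p)$ up to a
relative error that tends to zero as a power of the largest volume. For cells
that are small enough, depending on $p$, the iterative frame algorithm on these
points converges exponentially. At $p=q$ there may be no relatively-separated
stable sampling set, even when $T$ is an orthogonal projection.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A sampling theorem replaces a signal by its values on a discrete set without
losing control of its norm. The classical theorems use two features of the
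signals: they vary slowly, and they are reproduced by a kernel concentrated
near the diagonal. Nashed and Sun \cite{NS} showed that these features are
enough. They considered an idempotent integral operator
\[
Tf(x)=\int_{\Rd}K(x,y)f(y)\,dy
\]
and its range $V_p:=T(L^p)$ in $L^p:=L^p(\Rd)$, assuming that
\begin{equation}\label{ns}
\big\|\sup_z|K(\cdot+z,z)|\big\|_1<\infty,\qquad
\lim_{\delta\to0}\big\|\sup_z\omega_\delta(K)(\cdot+z,z)\big\|_1=0,
\end{equation}
where $\omega_\delta(K)$ is the modulus of continuity of $K$. For a discrete
set $\Gamma\subset\Rd$, let $A_\Gamma(\delta)$ and $B_\Gamma(\delta)$ be the
infimum and supremum of $\sum_{\gamma\in\Gamma}\chi_{\gamma+[-\delta/2,\delta/2]^d}$.
The set is \emph{relatively-separated} if $B_\Gamma(\delta)<\infty$, and it has
\emph{gap} $\delta$ if $A_\Gamma(\delta)\ge1$. By \cite[Theorem 2.1]{NS}, if
$1\le p\le\infty$ and $\Gamma$ is relatively-separated with small gap $\delta$, then
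\begin{equation}\label{stable}
(1-r_0)\Big(\frac{A_\Gamma(\delta)}{\delta^d}\Big)^{1/p}\|f\|_p
\le\|(f(\gamma))_{\gamma\in\Gamma}\|_{\ell^p}
\le(1+r_0)\Big(\frac{B_\Gamma(\delta)}{\delta^d}\Big)^{1/p}\|f\|_p
\end{equation}
for $f\in V_p$, where $r_0\to0$ as $\delta\to0$.

\bigskip
In this paper, we drop both conditions in \eqref{ns}, together with the
integrability of the kernel. Fix $1\le s<2<q\le\infty$ with $1/s+1/q=1$. We
assume that $K$ is a Borel function and that, for some $M\ge1$ and all $x,y\in\Rd$,
\begin{gather}
|K(x,y)|\le M,\qquad \|K(x,\cdot)\|_s\le M,\qquad\|K(\cdot,y)\|_s\le M,\label{H1}\\
\|T\|_{L^s\to L^s}\le M,\qquad\|T\|_{L^q\to L^q}\le M,\label{H2}\\
\int_{\Rd}K(x,z)K(z,y)\,dz=K(x,y).\label{H3}
\end{gather}
For $s\le p\le q$, a signal $f\in V_p$ is then defined everywhere, and
$f(x)=Tf(x)$ and $|f(x)|\le M\|f\|_p$ for all $x$. The adjoint $T^*$, with kernel
$\overline{K(y,x)}$, satisfies the same assumptions. The operators of \cite{NS}
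satisfy \eqref{H1}--\eqref{H3} with $q=\infty$, by \cite[Theorem A.1]{NS}. Our
assumptions are unchanged by measure-preserving rearrangements of $\Rd$, so they
contain no decay or continuity. When $q<\infty$, the operator with kernel $|K|$
may be unbounded on every $L^p$.

\bigskip
Samplability for general $p$ is usually proved by bounding the oscillation of an
integrable kernel; see \cite{FR,CJS} and \cite[Theorem 2.3]{NS}. For $p=2$ the
solution of the Kadison--Singer problem \cite{MSS} made this unnecessary:
uniformly bounded point evaluations already yield a stable sampling set
\cite{NOU,FS,Bo}, and under localization assumptions its density can be nearly
critical \cite{BV}. Bounded point evaluations do not suffice for $1\le p<2$
\cite{FG}. The closest results we know for $p\ne2$ are those of Dai and Kosov on
$N$-dimensional spaces satisfying $\|f\|_\infty\le C\sqrt N\|f\|_2$ on a
probability space. They obtain $O(N)$ sampling points for $p\le2$, through a
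dimension-free selection theorem \cite{DK1}, and $O(N^{p/2})$ points for $p>2$
\cite{DK2}. Under the condition $\|f\|_\infty\le CN^{1/p}\|f\|_p$, $p>2$, Kosov's
bound \cite{Ko} is $N$ times a power of $\log N$. A sampling theorem on $\Rd$
corresponds to a bound linear in $N$, so these results for $p>2$ do not give one.

In Section \ref{sec.samp} we prove that, under \eqref{H1}--\eqref{H3}, every
relatively-separated set with small gap $\delta$ can be moved by at most
$\delta/2$ in each coordinate so that \eqref{stable} holds for all $s<p<q$, with
$r_0=C\delta^{cd}$ and $C,c>0$ depending on $p$. In fact only the volume of the
cells matters, and not their diameter (Theorem \ref{main}). In view of
\cite{DK1}, the new content is the range $p>2$ and the fact that one set serves
the exponents on both sides of $2$. Unlike \cite{NS}, we have to choose the
points, and Remark \ref{pw} shows that this is unavoidable.

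\bigskip
In Section \ref{sec.frame} we show that the frame algorithm of
\cite[Theorem 4.1]{NS} converges on the same points. In Section \ref{sec.end} we
show that the restriction $p<q$ is sharp for every $2<q\le\infty$. We make no
claim for $p=s$, and we do not optimize the exponent $c$.

\bigskip
The main tool is a selection theorem for level sets, Theorem \ref{select}, which
is proved in the Appendix. It treats infinitely many Bessel families at once, and
its error grows only like a power of the \emph{logarithm} of the Bessel bound.
This allows us to truncate a non-integrable kernel, although truncation enlarges
the operator norm. The proof starts from the signing principle of Guo, Fang and
Lu \cite{GFL}, in the form given by Karingula and Lovett \cite{KL}. Akbas and Sra
\cite{AS} applied that principle to the Kadison--Singer problem, by a different
argument. The repeated halving of a fine sampling set follows \cite{NOU,FS}.

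We write $|E|$ for the Lebesgue measure of a set $E\subset\Rd$, and $\#S$ for the
cardinality of a finite set $S$. The constants $C$ and $c$ may change from line to line.

\section{Samplability of signals without decay or regularity}\label{sec.samp}

In this section, we state the main theorem and derive it from the selection
theorem. A \emph{partition of unity of size $w$} is a countable family
$\{u_\gamma\}_{\gamma\in\Gamma}$ of nonnegative measurable functions such that
$\sum_\gamma u_\gamma=1$ and $0<\|u_\gamma\|_1\le w$ for all $\gamma$.

\begin{thm}\label{main}
Let $T$ satisfy \eqref{H1}--\eqref{H3}. There is $w_0=w_0(M)>0$ with the following
property. For every partition of unity $\{u_\gamma\}_{\gamma\in\Gamma}$ of size
$w\le w_0$, there are distinct points $x_\gamma$ with $u_\gamma(x_\gamma)>0$ such
that, for all $s<p<q$ and $f\in V_p$,
\begin{equation}\label{main.eq}
(1-Cw^c)\|f\|_p\le\Big(\sum_{\gamma\in\Gamma}\|u_\gamma\|_1|f(x_\gamma)|^p\Big)^{1/p}
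\le(1+Cw^c)\|f\|_p .
\end{equation}
Here $C=C(p,q,M)$ and $c=c(p,q)>0$. The points do not depend on $p$, and the
constants do not depend on $d$.
\end{thm}

Let $\Gamma$ be relatively-separated with gap $\delta$. Dividing the functions
$\chi_{\gamma+[-\delta/2,\delta/2]^d}$ by their sum gives a partition of unity with
$\delta^d/B_\Gamma(\delta)\le\|u_\gamma\|_1\le\delta^d/A_\Gamma(\delta)$. This
yields the counterpart of \cite[Theorem 2.1]{NS}.

\begin{cor}
Let $T$ satisfy \eqref{H1}--\eqref{H3}, and let $\Gamma$ be relatively-separated
with gap $\delta\le w_0^{1/d}$. There are distinct points
$x_\gamma\in\gamma+[-\delta/2,\delta/2]^d$ such that \eqref{stable} holds for all
$s<p<q$ and $f\in V_p$, with $f(x_\gamma)$ in place of $f(\gamma)$ and $r_0=C\delta^{cd}$.
\end{cor}

In finite dimensions we obtain a linear number of points.

\begin{cor}
Let $F$ be an $N$-dimensional space of bounded Borel functions on $[0,1]$. Assume
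that the orthogonal projection onto $F$ has norm at most $M$ on $L^q[0,1]$, and that
$\sup|f|\le MN^{1/r}\|f\|_r$ for $f\in F$ and $r=2,q$. Let $s<p<q$ and $\epsilon>0$.
For every integer $m\ge C(p,q,M,\epsilon)N$ there are $x_1,\dots,x_m\in[0,1]$ such that
\[
\Big|\frac1m\sum_{k=1}^m|f(x_k)|^p-\|f\|_p^p\Big|\le\epsilon\|f\|_p^p
\quad\text{for all }f\in F.
\]
\end{cor}

Indeed, after dilating $[0,1]$ to $[0,N]$, the kernel of the projection, extended by
zero, satisfies \eqref{H1}--\eqref{H3} with constant $M^2$. Theorem \ref{main}
then applies to the partition of $\RR$ into intervals of length $N/m$.

\begin{rem}\label{pw}
Let $\Omega=\bigcup_{n\ge1}[2^n,2^n+2^{-n}]$ and
$K(x,y)=\int_\Omega e^{2\pi it(x-y)}dt$. The $n$th interval contributes
$C_r2^{-n(1-1/r)}$ to the $L^r$ norm of a row, for $r>1$. By the Marcinkiewicz
multiplier theorem, $T$ is bounded on $L^r$ for $1<r<\infty$. Thus
\eqref{H1}--\eqref{H3} hold for every $q<\infty$, while the rows are not
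integrable. Let $j\ge1$, and let $g\ne0$ be a Schwartz function with spectrum in
$[0,2^{-j-1}]$. Then $(e^{2\pi i2^jx}-e^{2\pi i2^{j+1}x})g(x)$ belongs to $V_p$ and
vanishes on $2^{-j}\ZZ$. Hence a small gap alone does not imply stability in our setting.
\end{rem}

To state the selection theorem, let $\HH$ be a separable complex Hilbert space and
$L\ge1$. Let $k_j:\Rd\to\HH$, $j\ge1$, be measurable, and let $A(x)$ be a measurable
family of positive operators on $\HH$. Assume that for all $x\in\Rd$ and $\xi\in\HH$,
\begin{equation}\label{data}
\begin{aligned}
\|k_j(x)\|&\le1,&\int|\ip\xi{k_j(x)}|^2dx&\le e^{Lj}\|\xi\|^2,\\
\tr A(x)&\le1,&\int\ip{A(x)\xi}\xi\,dx&\le\|\xi\|^2 .
\end{aligned}
\end{equation}
Let $b\ge2$ be the absolute constant fixed in Section \ref{sec.halving}. We say that a
measure $\lambda'$ is \emph{$\theta$-close} to a measure $\lambda$ if, for all
$j\ge1$, $\xi\in\HH$ and $h=\ip\xi{k_j(\cdot)}$,
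\begin{align}
\lambda'\{|h|>1\}&\le(1+\theta)\lambda\{|h|>1-\theta\}+\theta j^b\|\xi\|^2,\label{c1}\\
\lambda\{|h|>1\}&\le\lambda'\{|h|>1-\theta\}+\theta\|\xi\|^2\qquad\text{if }j=1,\label{c2}\\
\Big|\int|h|^2d\lambda'-\int|h|^2d\lambda\Big|&\le\theta j^be^{Lj}\|\xi\|^2,\label{c3}\\
\Big|\int\ip{A\xi}\xi d\lambda'-\int\ip{A\xi}\xi d\lambda\Big|&\le\theta\|\xi\|^2.\label{c4}
\end{align}
The essential point is that the Bessel bound $e^{Lj}$ does not appear in \eqref{c1}.

\begin{thm}\label{select}
Assume \eqref{data}, and let $\{u_\gamma\}$ be a partition of unity of size
$w\le w_1(L)$, where $w_1(L)>0$ is small enough. There are distinct points $x_\gamma$
with $u_\gamma(x_\gamma)>0$ such that $\mu=\sum_\gamma\|u_\gamma\|_1\delta_{x_\gamma}$ is
$w^{1/(2b)}$-close to Lebesgue measure.
\end{thm}

We apply this theorem to truncations of $K$. For $j\ge2$, let $T_j$ be the operator
with kernel $K_j=K\chi_{\{|K|\le2^{-j}\}}$. Then
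\begin{equation}\label{trunc}
|K_j|^2\le2^{-j(2-s)}|K|^s,\qquad|K-K_j|\le2^{j(s-1)}|K|^s .
\end{equation}
Schur's test for $T-T_j$ gives $\|T_j\|_{L^2\to L^2}\le2M^22^{j(s-1)}$. Take
$\HH=L^2\oplus L^2$, and for $\xi=(g,g')$ define
\begin{align*}
\ip\xi{k_1(x)}&=(2M)^{-1}(Tg+T^*g')(x),\\
\ip\xi{k_j(x)}&=(2M)^{-1}2^{j(2-s)/2}(T_jg+T_j^*g')(x),\qquad j\ge2,\\
\ip{A(x)\xi}\xi&=\frac1{2M^4}\int\big(|K(x,y)|^s|Tg(y)|^2+|K(y,x)|^s|T^*g'(y)|^2\big)dy .
\end{align*}
Summing $|Tg(y)|^2$ over an orthonormal basis gives $\|K(y,\cdot)\|_2^2\le M^2$, and
likewise for $T^*$. Hence $\tr A(x)\le1$. The other conditions in \eqref{data} follow
from \eqref{H1}, \eqref{H2} and \eqref{trunc}, with $e^L=8M^2$.

Let $\mu$ be given by Theorem \ref{select}. Put $\epsilon=w^{1/(2b)}$, and take $w_0$ so
small that $\epsilon\le1/4$. For $g\in L^2$, $t>0$ and $j\ge2$, it follows from
\eqref{c1}, \eqref{c3} and \eqref{c4} that
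\begin{gather}
\mu\{|T_jg|>t\}\le2|\{|T_jg|>t/2\}|+Cj^b2^{-j(2-s)}t^{-2}\|g\|_2^2,\label{e1}\\
\|Tg\|_{L^2(\mu)}\le C\|g\|_2,\label{e2}\\
\int W|Tg|^2dy\le C\|g\|_2^2,\qquad\text{where } W(y):=\int|K(x,y)|^sd\mu(x).\label{e3}
\end{gather}
The corresponding estimates hold for $T^*$.

\begin{lem}\label{bessel}
For $s<r<q$, the operators $T$ and $T^*$ map $L^r$ into $L^r(\mu)$ with norm at most $C(r,q,M)$.
\end{lem}

\begin{proof}
By symmetry it suffices to treat $T$, and \eqref{e2} is the case $r=2$. We use the
Marcinkiewicz theorem in the form \cite[Chapter V, Theorem 3.15]{SW}: a linear operator
of restricted weak types $(r_1,r_1)$ and $(2,2)$ is of strong type $(r,r)$ on simple
functions, for $r$ strictly between $r_1$ and $2$. The bound extends to $L^r$ by Fatou's
lemma, since $g_n\to g$ in $L^r$ implies $Tg_n\to Tg$ pointwise.

\emph{The case $r>2$.} If $q=\infty$, interpolate \eqref{e2} with
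$\sup|Tg|\le M\|g\|_\infty$. Suppose $q<\infty$. Let $g=\chi_E$ with $|E|<\infty$, and put
$t_j=M^22^{j(s-1)}$. By \eqref{trunc}, $|(T-T_j)g|\le t_j$ everywhere. Hence \eqref{e1} and
\eqref{H2} give
\begin{align*}
\mu\{|Tg|>5t_j\}&\le\mu\{|T_jg|>4t_j\}\\
&\le2|\{|Tg|>t_j\}|+Cj^b2^{-js}|E|\le Cj^bt_j^{-q}|E|,
\end{align*}
where we used $(s-1)q=s$. The $t_j$ increase geometrically to infinity. Using \eqref{e2}
for $t\le5t_2$, we obtain $\mu\{|Tg|>t\}\le C_{r_1}t^{-r_1}|E|$ for all $t>0$ and every
$2<r_1<q$. Choose $r_1>r$ and interpolate.

\emph{The case $r<2$.} Let $Y=\{W>\Theta\}$. By \eqref{e3}, the operator $\chi_YT$ has norm
at most $C\Theta^{-1/2}$ on $L^2$, and it has norm at most $M$ on $L^s$. By the
Riesz--Thorin theorem we may fix $\Theta=\Theta(r,q,M)$ so that its norm on $L^r$ is at
most $1/(2M)$. Then $f\mapsto T(\chi_Yf)$ has norm at most $1/2$ on $V_r$. So every
$f\in V_r$ can be written as
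\[
f=f_1-T(\chi_Yf_1)=T(\chi_{Y^c}f_1),\qquad f_1\in V_r,\quad\|f_1\|_r\le2\|f\|_r .
\]
It therefore suffices to bound $g\mapsto T(\chi_{Y^c}g)$ from $L^r$ to $L^r(\mu)$.

Let $g=\chi_E$ with $E\subset Y^c$ of finite measure, and let $t=2^{-j}$, $j\ge2$. By \eqref{trunc},
\[
|(T-T_j)g(x)|\le t^{1-s}\int_E|K(x,y)|^sdy .
\]
The right side has integral at most $Ct^{1-s}|E|$, both for $\mu$ and for Lebesgue measure.
So both measures of the set $\{|(T-T_j)g|>t\}$ are at most $Ct^{-s}|E|$. Now \eqref{e1} and
\eqref{H2} give
\[
\mu\{|Tg|>5t\}\le2|\{|Tg|>t\}|+Cj^bt^{-s}|E|\le Cj^bt^{-s}|E| .
\]
Together with \eqref{e2} for large $t$, this gives restricted weak type $(r_1,r_1)$ for every
$s<r_1<2$. Choose $r_1<r$ and interpolate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $p=2$, apply \eqref{c3} with $j=1$ and $\xi=(2Mf,0)$. Let $p\ne2$, and fix $r\in(s,q)$
such that $p$ lies strictly between $2$ and $r$. Let $f\in V_p$ with $\|f\|_p=1$, and let
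$0<\rho<1$. For $t>0$ write $f=g_t+g_t'$, where
\[
g_t=f\chi_{\{|f|>\rho t\}}\ \text{ if }p>2,\qquad
g_t=f\chi_{\{|f|\le t/\rho\}}\ \text{ if }p<2 .
\]
In both cases Fubini's theorem gives
\begin{equation}\label{split}
\int_0^\infty t^{p-3}\|g_t\|_2^2\,dt=\frac{\rho^{-|p-2|}}{|p-2|},\qquad
\int_0^\infty t^{p-r-1}\|g'_t\|_r^r\,dt=\frac{\rho^{|p-r|}}{|p-r|}.
\end{equation}

Let $\lambda,\lambda'$ denote $\mu$ and Lebesgue measure, in either order. By \eqref{c1}
and \eqref{c2} with $j=1$, and by Chebyshev's inequality,
\[
\lambda\{|Tg|>t\}\le\lambda'\{|Tg|>(1-\epsilon)t\}+C\epsilon t^{-2}\|g\|_2^2,\qquad g\in L^2 .
\]
We have $f=Tg_t+Tg_t'$ everywhere. Let $0<\kappa\le1/4$. By Lemma \ref{bessel} and \eqref{H2},
both measures of $\{|Tg_t'|>\kappa t\}$ are at most $C(\kappa t)^{-r}\|g_t'\|_r^r$. Therefore
\[
\lambda\{|f|>t\}\le\lambda'\{|f|>(1-\epsilon-2\kappa)t\}
+C\epsilon t^{-2}\|g_t\|_2^2+C(\kappa t)^{-r}\|g_t'\|_r^r .
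\]
Integrating against $pt^{p-1}dt$ and using \eqref{split}, we get
\[
\int|f|^pd\lambda\le(1-\epsilon-2\kappa)^{-p}\int|f|^pd\lambda'
+C\epsilon\rho^{-|p-2|}+C\kappa^{-r}\rho^{|p-r|}.
\]
Choose $\rho=\epsilon^{1/(1+|p-2|)}$ and $\kappa=\frac14\rho^{|p-r|/(r+1)}$. The last two terms
are then at most $C(\rho+\kappa)$. The two orders of $\lambda,\lambda'$ together give
$\big|\int|f|^pd\mu-1\big|\le Cw^c$, which implies \eqref{main.eq}.
\end{proof}

\section{Iterative frame reconstruction algorithm}\label{sec.frame}

In this section, we recover a signal linearly from its samples at the points constructed above.

\begin{thm}
Under the assumptions of Theorem \ref{main}, the points $x_\gamma$ can be chosen so that, in
addition to \eqref{main.eq}, the following holds for all $s<p<q$. For $g\in L^p$ the series
\[
Sg=\sum_{\gamma\in\Gamma}\|u_\gamma\|_1\,Tg(x_\gamma)\,K(\cdot,x_\gamma)
\]
converges unconditionally in $V_p$, and $\|S-T\|_{L^p\to L^p}\le Cw^c$, with $C=C(p,q,M)$ and
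$c=c(p,q)>0$. For $f\in V_p$, the iteration
\[
f_0=\sum_{\gamma\in\Gamma}\|u_\gamma\|_1f(x_\gamma)K(\cdot,x_\gamma),\qquad
f_n=f_0+f_{n-1}-Sf_{n-1}
\]
satisfies $\|f-f_n\|_p\le(Cw^c)^{n+1}\|f\|_p$. In particular, it converges exponentially when $Cw^c<1$.
\end{thm}

\begin{proof}
Use the measure $\mu$ of Section \ref{sec.samp}. The map
$(a_\gamma)\mapsto\sum_\gamma\|u_\gamma\|_1a_\gamma K(\cdot,x_\gamma)$ is the adjoint of
$T^*:L^{p/(p-1)}\to L^{p/(p-1)}(\mu)$. By Lemma \ref{bessel} it is bounded from $L^p(\mu)$ to $L^p$.
Also $K(\cdot,x_\gamma)\in V_p$ by \eqref{H3}. This gives the convergence of the series, and
$\|S\|_{L^p\to L^p}\le C(p,q,M)$ for all $s<p<q$.

For $g,g'\in L^2$, the identity $T^2=T$ gives
\[
\ip{(S-T)g}{g'}=\int Tg\,\overline{T^*g'}\,d\mu-\int Tg\,\overline{T^*g'}\,dx .
\]
Polarizing \eqref{c3} with $j=1$, we find $\|S-T\|_{L^2\to L^2}\le C\epsilon$. The Riesz--Thorin
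theorem now gives the bound on $L^p$. Finally, $f-f_n=(T-S)^{n+1}f$ by induction.
\end{proof}

\section{Failure of samplability at the endpoint}\label{sec.end}

In this section, we show that Theorem \ref{main} fails for $p=q$, even if the sampling set and the
stability bounds may be chosen freely.

\begin{thm}\label{end}
For every $2<q\le\infty$ there is an orthogonal projection $T$ on $L^2(\Rd)$, satisfying
\eqref{H1}--\eqref{H3}, such that the following holds for every relatively-separated set $\Gamma$.
\begin{itemize}
\item[(i)] If $q<\infty$, there are no weights $w_\gamma\ge0$ for which
$(\sum_\gamma w_\gamma|f(\gamma)|^q)^{1/q}$ is equivalent to $\|f\|_q$ on $V_q$.
\item[(ii)] If $q=\infty$, then $\sup_\gamma|f(\gamma)|$ is not equivalent to $\|f\|_\infty$ on $V_\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Divide $\Rd$ into half-open unit cubes, and identify sequences indexed by the cubes with step
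functions. We group the cubes into finite blocks. On each block we shall define a real linear map
$G$, from sequences to simple functions of mean zero on each cube of the block, such that
\begin{equation}\label{G}
\|G\|_{\ell^q\to L^\infty}\le8,\qquad\|G\|_{\ell^q\to L^q}\le8,\qquad\|G\|_{\ell^s\to L^s}\le1/16 .
\end{equation}
Put $J=I+G$. Then $J^*J=I+G^*G$, and $G^*G$ has norm at most $1/2$ on $\ell^s$ and on $\ell^q$.
The orthogonal projection $T=J(J^*J)^{-1}J^*$ is therefore bounded on $L^s$ and on $L^q$. Since
$J:\ell^q\to L^\infty$ and $J^*:L^1\to\ell^s\subset\ell^q$ are bounded, $T$ maps both $L^q$ and $L^1$
boundedly into $L^\infty$. Its kernel is symmetric, and on each block it is a finite sum of products
of simple functions. Thus \eqref{H1}--\eqref{H3} hold, and $V_q=J(\ell^q)$. Below, $m_0$ is a bound
for the number of points of $\Gamma$ in one cube.

\medskip
(i) Let $\eta$ take the values $2t,-t,-t$ on $\{1,2,3\}$ with uniform probability, where $t>0$ is
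chosen so that $\EE|\eta|^s=1$. Then $\EE\eta=0$, while
$\alpha:=\EE(\sgn\eta\,|\eta|^{s-1})\ne0$ because $s<2$.

The $k$th block is built as follows. Put $C_k=(\EE\eta^2)^{k/2}$, and choose an integer $n$ with
$C_kn^{-1/q}\le1/16$. By Ramsey's theorem there is $N$ such that, whenever the $k$-subsets of
$\{1,\dots,N\}$ are colored with $n$ colors, some $(k+1)$-subset has all its $k$-subsets of one
color. Let $\Omega=\{1,2,3\}^N$, and for a $k$-subset $E$ put $\eta_E(\omega)=\prod_{j\in E}\eta(\omega_j)$.
For a sequence $y$ on $\Omega$ define
\[
(By)_E=(\#\Omega)^{-1/s}\sum_{\omega\in\Omega}y(\omega)\eta_E(\omega).
\]
Then $|(By)_E|\le\|y\|_q$. The $\eta_E$ are orthogonal, so
$\|By\|_2\le C_k(\#\Omega)^{1/q-1/2}\|y\|_2$. There are at most $\#\Omega$ sets $E$, and hence
H\"older's inequality gives $\|By\|_r\le C_k\|y\|_r$ for $r=s,q$.

The block consists of cubes $Q_{l,\omega}$, for $1\le l\le n$ and $\omega\in\Omega$, and of cubes $Q_E$.
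Split each $Q_E$ into $2n$ pieces $Q^\pm_{E,l}$ of equal measure. For a sequence $y$ on the block,
let $y_l(\omega)$ be its value at $Q_{l,\omega}$. Set $Gy=\pm(By_l)_E$ on $Q_{E,l}^\pm$, and $Gy=0$
elsewhere. Then $\|Gy\|_\infty\le\|y\|_q$ and $\|Gy\|_r\le C_kn^{-1/r}\|y\|_r$ for $r=s,q$, so \eqref{G} holds.

Suppose that $c_1\|f\|_q^q\le\sum_\gamma w_\gamma|f(\gamma)|^q\le c_2\|f\|_q^q$ on $V_q$, with $c_1>0$.
Since $\chi_{Q_E}\in V_q$, each $Q_E$ contains a point of $\Gamma$ of weight at least $c_1/m_0$. Color $E$
by the index $l$ of the piece containing this point. Let $R$ be a $(k+1)$-set whose $k$-subsets all
have the same color $l$. Define
\[
y_l(\omega)=(\#\Omega)^{-1/q}\prod_{j\in R}\sgn\eta(\omega_j)\,|\eta(\omega_j)|^{s-1},
\]
and let all other entries of $y$ vanish. Then $\|y\|_q=1$, and $(By_l)_E=\alpha$ for the $k+1$ sets
$E\subset R$. The signal $f=Jy$ has $\|f\|_q\le2$, so $(k+1)|\alpha|^qc_1/m_0\le2^qc_2$. This is
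false for large $k$.

\medskip
(ii) For $k\ge128$, let the cubes $Q_v$ of the $k$th block be indexed by the vertices of a rooted tree
of depth $k$ in which each inner vertex has $k$ children. For an inner vertex $v$, split $Q_v$ into $k$
pieces $Q_{v,v'}$ of equal measure, one for each child $v'$. Let $\bar y_v$ be the mean of $y$ over
the children of $v$. Set $Gy=4(y_{v'}-\bar y_v)$ on $Q_{v,v'}$, and $Gy=0$ on the cubes of the leaves.
Then $\|Gy\|_\infty\le8\|y\|_\infty$ and $\|Gy\|_1\le(8/k)\|y\|_1$, so \eqref{G} holds.

Let $k\ge4m_0$, and let $D_v$ be the set of children $v'$ for which $Q_{v,v'}$ meets $\Gamma$. Put $y=1$
at the root. Going down the tree, put
\[
y_{v'}=-\frac{y_v}{4(1-\#D_v/k)}\quad\text{for }v'\in D_v,
\]
and $y_{v'}=0$ for the other children of $v$. Then $|y_{v'}|\le|y_v|/3$, and $f=Jy$ vanishes at the
points of $\Gamma$ in the cubes of inner vertices. Hence $\sup_\gamma|f(\gamma)|\le3^{-k}$. But
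$\|f\|_\infty\ge1$, since $f$ has mean $1$ on the cube of the root.
\end{proof}

\appendix
\section{Selection of sampling points}

In this appendix, we prove Theorem \ref{select}. We construct nearly translation-invariant
distributions on two kinds of convex sets, obtain signs from them, and use the signs to halve a
discrete measure. Until Section \ref{sec.halving}, all constants are absolute and $n\ge6$ is an integer.

\subsection{Nearly invariant distributions}
For a finitely supported probability measure $P$ on a Euclidean space, let $\Delta(P,v)\in[0,1]$ be the
total variation distance between $P$ and its translate by $v$. We use the following result.

\begin{lem}[{\cite[Lemma 1.4]{KL}}]\label{kl}
If $\Delta(P,6v_i)\le1/3$ for $1\le i\le m$, then there are signs $\sigma_i$ such that the mean of $P$
plus $\sum_i\sigma_iv_i$ lies in the convex hull of the support of $P$.
\end{lem}

On $\RR^m$, with standard basis $e_1,\dots,e_m$, write $\Delta_i(P)=\Delta(P,6e_i)$. This is a convex
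function of $P$. Call a symmetric convex set $\mathcal K\subset\RR^m$ \emph{$n$-good} if it carries a
finitely supported probability measure $P$ with $\Delta_i(P)\le1/n$ for all $i$.

\begin{lem}\label{good}
{\rm(i)} If $\mathcal K_l\subset\RR^m$ is $n_l$-good for $l\ge1$ and $\sum_l1/n_l\le1/3$, then some
$\sigma\in\{-1,1\}^m$ belongs to all the $\mathcal K_l$.

{\rm(ii)} A symmetric convex set $\mathcal K$ is $n$-good if, for all $\alpha_i>0$ with
$\sum_i\alpha_i=1$, it carries some $P$ with $\sum_i\alpha_i\Delta_i(P)\le1/(2n)$.
\end{lem}

\begin{proof}
(i) There are finitely many sign vectors, so it suffices to treat finitely many $l$. Averaging each
measure with its reflection, we may assume that it has mean zero. Apply Lemma \ref{kl} to the product
of these measures and the vectors $v_i=(e_i,\dots,e_i)$. Its hypothesis holds because total variation
distance is subadditive over products.

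(ii) Suppose that $\mathcal K$ is not $n$-good. The vectors that dominate $(\Delta_i(P))_i$ for some $P$ on
$\mathcal K$ form a convex set disjoint from $(-\infty,1/n)^m$. Separation gives a probability vector $\alpha$
with $\sum_i\alpha_i\Delta_i(P)\ge1/n$ for all such $P$. A nearby vector with positive entries
contradicts the hypothesis.
\end{proof}

The next lemma converts entropy into near invariance. Here $H$ and $I$ denote Shannon entropy and
mutual information, with natural logarithms, and $y_S=(y_i)_{i\in S}$.

\begin{lem}\label{smooth}
Let $y$ be a random vector with finitely many values in $\ZZ^m$. Let $\zeta$ be uniform on $\{0,1\}^m$ and
independent of $y$. Put $z=y+\zeta$, and let $P$ be the law of $z/n$. Then, for $S\subset\{1,\dots,m\}$,
\[
\sum_{i\in S}\Delta_i(P)^2\le72n^2\big(H(z_S\mid y_{S^c})-H(y_S\mid y_{S^c})\big).
\]
\end{lem}

\begin{proof}
Let $d_i$ be the total variation distance between the laws of $z$ given $\zeta_i=0$ and given $\zeta_i=1$.
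The second is the translate of the first by $e_i$, and the law of $z$ is their average. So
translation by $e_i$ moves the law of $z$ by at most $d_i$, and $\Delta_i(P)\le6nd_i$. Pinsker's
inequality gives $d_i^2\le2I(\zeta_i;z)$. By independence and the data processing inequality,
\[
\sum_{i\in S}I(\zeta_i;z)\le I(\zeta_S;z)\le I(\zeta_S;z_S,y_{S^c})
=H(z_S\mid y_{S^c})-H(y_S\mid y_{S^c}).\qedhere
\]
\end{proof}

In the next two subsections $\beta_1,\dots,\beta_m\in[0,1]$, and $N=C_0n^4$, where $C_0$ is a large
absolute integer. The letter $a\ge1$ denotes a sufficiently large absolute constant.

\subsection{Quadratic forms}
Signs for quadratic forms are known, with better bounds \cite{MSS,Bo}. We need a nearly invariant
distribution instead, so that several constraints can be combined. The proof uses a barrier in the
spirit of \cite{BSS,CMP}, and it discards some steps of a random walk, as in \cite{SV}.

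\begin{lem}\label{quad}
Let $A_i^\pm$, $1\le i\le m$, be positive operators on $\HH$ of trace at most $1$. The set of
$\sigma\in\RR^m$ such that
\[
\Big|\sum_i\sigma_i\beta_i\ip{(A_i^+-A_i^-)\xi}\xi\Big|
\le\frac2n\sum_{i,\pm}\ip{A_i^\pm\xi}\xi+n^a\|\xi\|^2\quad\text{for all }\xi\in\HH
\]
is $n$-good.
\end{lem}

\begin{proof}
Take weights as in Lemma \ref{good}(ii), and number them so that $\alpha_1\le\dots\le\alpha_m$. Put
$E_i=A_i^++A_i^-$, $G_i=\beta_i(A_i^+-A_i^-)$, $\theta=1/(6N^2)$ and $B_0^\pm=N^4I$. If
$\tr\big(E_i(B_{i-1}^\pm)^{-1}\big)\le\theta$ for both signs, choose $y_i$ uniformly in $\{-N,\dots,N\}$.
Otherwise discard the step, and put $y_i=0$. Then set
\[
B_i^\pm=B_{i-1}^\pm+E_i\pm y_iG_i .
\]

We claim that $B_i^\pm$ is positive and invertible, and that the conditional mean of $(B_i^\pm)^{-1}$,
given the earlier steps, is at most $(B_{i-1}^\pm)^{-1}$. This is clear for a discarded step. Otherwise
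fix a sign, write $B=B_{i-1}^\pm$, and put $\tilde Z=B^{-1/2}ZB^{-1/2}$ for any operator $Z$. Then
$0\le\tilde E_i\le\theta I$, $-\tilde E_i\le\tilde G_i\le\tilde E_i$, and
\[
\tilde G_i^2\le2(\tilde A_i^+)^2+2(\tilde A_i^-)^2\le2\theta\tilde E_i .
\]
So $X=\tilde E_i\pm y_i\tilde G_i$ satisfies $\|X\|\le1/2$, $\EE X=\tilde E_i$ and
$\EE X^2\le(1+2N^2)\theta\tilde E_i\le\tilde E_i/2$. The claim follows from $(I+X)^{-1}\le I-X+2X^2$.

Consequently $\EE(B_i^\pm)^{-1}\le N^{-4}I$ for all $i$. By Markov's inequality, each step is discarded
with probability at most $4N^{-4}/\theta=24N^{-2}$. Let $z$ and $P$ be as in Lemma \ref{smooth}.
For $S=\{k,\dots,m\}$, the chain rule gives
\[
H(y_S\mid y_{S^c})\ge\#S\,(1-24N^{-2})\log(2N+1),
\]
while $H(z_S\mid y_{S^c})\le\#S\log(2N+2)$. Hence $\sum_{i\in S}\Delta_i(P)^2\le Cn^2\#S/N$. The vector
$\alpha$ is a nonnegative combination of the indicators of these sets $S$. Therefore
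$\sum_i\alpha_i\Delta_i(P)^2\le Cn^2/N$, and $\sum_i\alpha_i\Delta_i(P)\le1/(2n)$ if $C_0$ is large.

Finally, $B_m^\pm\ge0$ and $\pm G_i\le E_i$ imply $\pm\sum_iz_iG_i\le2\sum_iE_i+N^4I$. So $P$ is supported
in the required set.
\end{proof}

\subsection{Level sets}
Fix smooth radial functions $\phi,\psi:\mathbb C\to[0,1]$, depending on $n$, whose derivatives of order
$l\le4$ are bounded by $Cn^l$, and such that
\[
\chi_{\{|t|\ge1\}}\le\phi\le\chi_{\{|t|>1-1/n\}},\qquad
\chi_{\{|t|\ge1-2/n\}}\le\psi\le\chi_{\{|t|>1-3/n\}} .
\]

\begin{lem}\label{level}
Let $v_i^\pm\in\HH$, $1\le i\le m$, have norm at most $1$, and suppose that
$\sum_{i,\pm}|\ip\xi{v_i^\pm}|^2\le e^n\|\xi\|^2$ for all $\xi$. Put
\[
F_i(\xi)=\beta_i\big(\phi(\ip\xi{v_i^+})-\phi(\ip\xi{v_i^-})\big),\qquad
\Psi(\xi)=\sum_{i,\pm}\psi(\ip\xi{v_i^\pm}).
\]
The set of $\sigma\in\RR^m$ such that
\begin{equation}\label{level.eq}
\Big|\sum_i\sigma_iF_i(\xi)\Big|\le\frac3n\Psi(\xi)+n^a\|\xi\|^2\quad\text{for all }\xi\in\HH
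\end{equation}
is $n$-good.
\end{lem}

We prove this by covering a polar set, an approach used for matrix discrepancy in \cite{DJR}. The
covering estimate comes first. Its compression step is the classical perceptron argument, which is
also used in \cite{DK2}. On $\RR^m$ let $\varrho(z,z')=\sum_i\min(1,|z_i-z_i'|)$.

\begin{lem}\label{cover}
Let $R\ge\max(n,C_0)$ be an integer. Let $v_1,\dots,v_m\in\HH$ have norm at most $1$, and suppose that
$\sum_i|\ip\xi{v_i}|^2\le e^R\|\xi\|^2$ for all $\xi$. Consider the finitely supported positive measures
$\nu$ on $\HH$ with
\[
\sum_i\int\psi(\ip\xi{v_i})\,d\nu(\xi)\le Rm,\qquad\int\|\xi\|^2d\nu(\xi)\le R^{-16}m .
\]
The corresponding vectors $z=\big(\int\phi(\ip\xi{v_i})d\nu(\xi)\big)_{i\le m}$ can be covered by at most
$e^{m/R}$ closed $\varrho$-balls of radius $m/R$.
\end{lem}

\begin{proof}
Put $Q=\lceil e^{3R}\rceil$, $\tau=R^5$ and $\kappa=R^{-4}$. Let $S$ be the set of $i$ with
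$\int|\ip\xi{v_i}|^2d\nu\le e^R$. At most $R^{-16}m$ indices lie outside $S$.

Let $U$ be the sum, with independent random signs, of the points of a Poisson process on $\HH$ of intensity
$\nu/Q$. Then $\EE\|U\|^2=Q^{-1}\int\|\xi\|^2d\nu$. Fix $i\in S$, and let $g$ be $\phi$ or $\psi$. We have
$\EE g(\ip U{v_i})=(e^{\mathcal L/Q}g)(0)$, where
\[
\mathcal Lg(t)=\frac12\int\big(g(t+\ip\xi{v_i})+g(t-\ip\xi{v_i})-2g(t)\big)\,d\nu(\xi).
\]
Since $g$ is even and $g(0)=0$, we have $\mathcal Lg(0)=\int g(\ip\xi{v_i})d\nu$. The function
$\mathcal L^2g$ is a double integral of fourth differences, so $\|\mathcal L^2g\|_\infty\le CR^4e^{2R}$.
The operators $e^{t\mathcal L}$, $t\ge0$, are contractions for the supremum norm. Taylor's formula therefore gives
\begin{equation}\label{poisson}
\Big|Q\,\EE g(\ip U{v_i})-\int g(\ip\xi{v_i})\,d\nu\Big|\le CR^4e^{2R}/Q\le R^{-2}.
\end{equation}

Take independent copies $U_1,\dots,U_{\tau Q}$ of $U$, and put
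$\hat z_i=\tau^{-1}\sum_l\phi(\ip{U_l}{v_i})$. For $i\in S$, \eqref{poisson} and $\phi^2\le\phi$ show that
$\hat z_i$ has mean within $R^{-2}$ of $z_i$ and variance at most $(z_i+1)/\tau$. Also $\sum_iz_i\le Rm$,
because $\phi\le\psi$. Hence the three random variables
\[
\sum_{i\in S}|\hat z_i-z_i|,\qquad\frac1\tau\sum_l\sum_{i\in S}\psi(\ip{U_l}{v_i}),\qquad\sum_l\|U_l\|^2
\]
have means at most $3R^{-2}m$, $2Rm$ and $R^{-11}m$, respectively. Fix an outcome in which none of them exceeds
four times its bound.

We now compress each $U_l$. If $|\ip\xi{v_i}|>2\kappa$, then $\operatorname{Re}\ip\xi{\omega v_i}>\kappa$ for
some fourth root of unity $\omega$, and so $\|\xi-\kappa\omega v_i\|^2\le\|\xi\|^2-\kappa^2$. Start from
$\xi=U_l$ and repeat this step as long as possible. We obtain a sum $U_l'$ of at most $\|U_l\|^2/\kappa^2$
vectors of the form $\kappa\omega v_i$, such that $|\ip{U_l-U_l'}{v_i}|\le2\kappa$ for all $i$. As $2\kappa\le1/n$,
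\[
|\phi(\ip{U_l}{v_i})-\phi(\ip{U_l'}{v_i})|\le CR\kappa\,\psi(\ip{U_l}{v_i}).
\]
Thus $z_i'=\tau^{-1}\sum_l\phi(\ip{U_l'}{v_i})$ satisfies $\varrho(z,z')\le CR^{-2}m\le m/R$.

The vector $z'$ is determined by a multiset of at most $4R^{-3}m$ triples $(l,i,\omega)$, and there are
$4m\tau Q$ possible triples. By comparison with the generating function, the number of such multisets is at
most $t^{-4R^{-3}m}(1-t)^{-4m\tau Q}$ for every $0<t<1$. For $t=e^{-4R}$ this is at most
$\exp(16R^{-2}m+16R^5e^{-R}m)\le e^{m/R}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{level}]
Put $R=C_0N^6$ and $\Lambda=NR^{16}$.

\emph{Step 1: equal weights.} We construct $P$ with $\sum_i\Delta_i(P)\le m/(8n)$, supported on vectors
that satisfy \eqref{level.eq} with $\Lambda$ in place of $n^a$. Write $F=(F_i)_{i\le m}$, and let
\[
\mathcal C=\{y\in\RR^m:\ |y\cdot F(\xi)|\le\Psi(\xi)+\Lambda\|\xi\|^2\text{ for all }\xi\}.
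\]
Let $h_{\mathcal C}$ be its support function, and let $x$ be uniform on $\{-N,\dots,N\}^m$. By duality,
\[
\operatorname{dist}_{\ell^1}(x,\mathcal C)=\sup_{\|z\|_\infty\le1}\big(x\cdot z-h_{\mathcal C}(z)\big)
\le\sup_{z\in Z}x\cdot z,
\]
where $Z=\{z\in[-1,1]^m:h_{\mathcal C}(z)\le Nm\}$. By the bipolar theorem, each $z\in Z$ is a limit of
vectors $\int F\,d\nu-\int F\,d\nu'$, where $\nu,\nu'$ are finitely supported positive measures with
$\int(\Psi+\Lambda\|\xi\|^2)\,d(\nu+\nu')\le Nm$.

Apply Lemma \ref{cover} to the $2m$ vectors $v_i^\pm$, once for $\nu$ and once for $\nu'$. It follows that
$Z$ is covered by at most $e^{4m/R}$ closed $\varrho$-balls of radius $4m/R$. Truncating the coordinates of their
centers to $[-1,1]$, we get a net for $Z$ in $[-1,1]^m$ of $\ell^1$-radius $8m/R$. The maximal inequality
for subgaussian variables now gives
\[
\EE\operatorname{dist}_{\ell^1}(x,\mathcal C)\le8Nm/R+\sqrt{2N^2m\cdot4m/R}\le m/N^2 .
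\]

For each $x$ choose a point $y^0\in\mathcal C$ nearest to $x$ in $\ell^1$. Let $y$ be obtained by rounding its
coordinates to the nearest integers. Then $\EE\|y-x\|_1\le2m/N^2$, and Gibbs' inequality gives
\[
H(y-x)\le N\,\EE\|y-x\|_1+m\log\sum_{l\in\ZZ}e^{-N|l|}\le4m/N .
\]
With $\zeta$ and $P$ as in Lemma \ref{smooth},
\[
H(y+\zeta)-H(y)\le H(x+\zeta)-H(x)+2H(y-x)\le9m/N .
\]
That lemma and the Cauchy--Schwarz inequality give $\sum_i\Delta_i(P)\le m(648n^2/N)^{1/2}\le m/(8n)$.
Moreover $\|y+\zeta-y^0\|_\infty\le3/2$ and $\sum_i|F_i|\le\Psi$. So $P$ has the required support.

\medskip
\emph{Step 2: arbitrary weights.} Take $\alpha$ as in Lemma \ref{good}(ii), and put
$S_k=\{i:2^{-k}\le\alpha_i<2^{1-k}\}$ for $k\ge0$. We shall apply Step 1 to each $S_k$ with its own Hilbert
norm, chosen so that the errors can be added. We may assume that the $v_i^\pm$ span $\HH$. Write
$v\otimes v$ for the operator $\xi\mapsto\ip\xi vv$, and define
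\[
B=\sum_k2^{-k}\sum_{i\in S_k,\pm}v_i^\pm\otimes v_i^\pm,\qquad
D_k=\big(2^{-k}B^{-1}+I+2^ke^{-n}B\big)^{-1}.
\]
By the spectral theorem,
\begin{equation}\label{window}
\Big\|\sum_kD_k\Big\|\le\sup_{t>0}\sum_k\min\Big(2^kt,\ 1,\ \frac{e^n}{2^kt}\Big)\le2n+5 .
\end{equation}
For $i\in S_k$ let $d_i=\sum_\pm\ip{D_k^{-1}v_i^\pm}{v_i^\pm}$. Since $B\ge2^{-k}v_i^\pm\otimes v_i^\pm$, we have
$2^{-k}\ip{B^{-1}v_i^\pm}{v_i^\pm}\le1$. The Bessel bound gives
$e^{-n}\sum_{i,\pm}\ip{Bv_i^\pm}{v_i^\pm}\le\tr B\le2$. Therefore
\[
\sum_i\alpha_id_i\le2\sum_k2^{-k}\sum_{i\in S_k}d_i\le2(2+2+2)=12 .
\]
Discard the indices with $d_i>48n$. Their total weight is at most $1/(4n)$.

Define Hilbert norms by
\[
\|\xi\|_k^2=48n\ip{D_k\xi}\xi+e^{-n}\sum_{i\in S_k,\pm}|\ip\xi{v_i^\pm}|^2 .
\]
With respect to $\|\cdot\|_k$, the functionals $\ip\cdot{v_i^\pm}$ with $i\in S_k$ not discarded have norm at most $1$
and Bessel bound $e^n$. Step 1 gives a measure $P_k$ on these coordinates. Let $P$ be the product of the
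$P_k$, with the discarded coordinates set to zero. Then
\[
\sum_i\alpha_i\Delta_i(P)\le\frac1{4n}+\sum_k2^{1-k}\frac{\#S_k}{8n}\le\frac1{2n}.
\]
By \eqref{window}, $\Lambda\sum_k\|\xi\|_k^2\le Cn^2\Lambda\|\xi\|^2\le n^a\|\xi\|^2$. Adding the inequalities of
Step 1 over $k$, we see that \eqref{level.eq} holds on the support of $P$. Lemma \ref{good}(ii) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{select}}\label{sec.halving}
Put $b=2a$. Constants may now depend on $L$. Consider a finite chain of measures in which the $i$th is
$\theta_i$-close to its predecessor, with $\Theta=\sum_i\theta_i\le1/4$. Then the last measure is
$4\Theta$-close to the first. For \eqref{c3} and \eqref{c4} this is the triangle inequality. For \eqref{c1} and
\eqref{c2} it follows by rescaling $\xi$ at each step, since $\prod(1-\theta_i)\ge1-\Theta$ and
$\prod(1+\theta_i)\le1+2\Theta$.

\medskip
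\emph{Step 1: a fine discrete measure.} The map $\Phi(x)=\big((k_j(x)/j)_{j\ge1},A(x)\big)$ is bounded and
measurable, with values in the product of $\ell^2(\HH)$ and the trace class. This is a separable Banach
space. For each $\gamma$, draw independent points with density $u_\gamma/\|u_\gamma\|_1$. Almost surely all
the points are distinct, and for each $\gamma$ the empirical measures of their images under $\Phi$ converge
in the Wasserstein distance $W_1$ \cite[Chapter 11]{Du}.

So there are disjoint finite sets $X_\gamma\subset\{u_\gamma>0\}$, whose cardinalities are powers of $2$, with
the following property. If $\mu_*$ spreads the mass $\|u_\gamma\|_1$ uniformly over each $X_\gamma$, then the
images of $\mu_*$ and Lebesgue measure under $\Phi$ have a coupling of total transport cost at most $w^3/2$.
Under this coupling the two values $h,h'$ of $\ip\xi{k_j}$ satisfy $|h|,|h'|\le\|\xi\|$. Hence both $|h-h'|^2$ and
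$\big||h|^2-|h'|^2\big|$ have integral at most $w^3j\|\xi\|^2$. The estimate for $A$ is immediate. By Chebyshev's
inequality, $\mu_*$ is $w$-close to Lebesgue measure.

\medskip
\emph{Step 2: one halving.} Let $\lambda$ be a discrete measure that is $1$-close to Lebesgue measure, so that
\begin{equation}\label{inv}
\int|\ip\xi{k_j}|^2d\lambda\le2j^be^{Lj}\|\xi\|^2,\qquad\int\ip{A\xi}\xi\,d\lambda\le2\|\xi\|^2 .
\end{equation}
Let $x_i^\pm$, $1\le i\le m$, be distinct atoms of $\lambda$, where $x_i^+$ and $x_i^-$ both have mass
$\beta_i2^{-\ell}$ with $1/2<\beta_i\le1$. Put $n_j=j^2\lceil2^{\ell/b}\rceil$. If $\ell\ge\ell_0(L)$, then
$\sum_j3/n_j\le1/3$, and by \eqref{inv},
\[
\sum_{i,\pm}|\ip\xi{k_j(x_i^\pm)}|^2\le2^{\ell+2}j^be^{Lj}\|\xi\|^2\le e^{n_j}\|\xi\|^2\quad\text{for all }j.
\]
For each $j$, apply Lemma \ref{level} to the vectors $k_j(x_i^\pm)$ and Lemma \ref{quad} to the operators
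$k_j(x_i^\pm)\otimes k_j(x_i^\pm)$, both with $n=n_j$. Apply Lemma \ref{quad} also to the $A(x_i^\pm)$, with $n=n_1$.
By Lemma \ref{good}(i), one sign vector $\sigma$ lies in all the resulting sets. The measure
\[
\lambda'=\lambda+2^{-\ell}\sum_i\sigma_i\beta_i(\delta_{x_i^+}-\delta_{x_i^-})
\]
keeps one atom of each pair and doubles its mass.

We have $2^{-\ell}n_j^a\le Cj^b2^{-\ell/2}$, and $2^{-\ell}\sum_{i,\pm}\delta_{x_i^\pm}\le2\lambda$. Thus, for
$h=\ip\xi{k_j}$ and the function $\phi$ associated with $n_j$,
\[
\Big|\int\phi(h)\,d(\lambda'-\lambda)\Big|\le\frac6{n_j}\lambda\{|h|>1-3/n_j\}+Cj^b2^{-\ell/2}\|\xi\|^2 .
\]
This gives \eqref{c1} with $\theta=C2^{-\ell/b}$. For $j=1$, the first term on the right is at most
$C\|\xi\|^2/n_1$ by \eqref{inv} and Chebyshev's inequality, which gives \eqref{c2}. The inequalities of Lemma
\ref{quad}, together with \eqref{inv}, give \eqref{c3} and \eqref{c4}. Hence $\lambda'$ is $C2^{-\ell/b}$-close to
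$\lambda$. The same holds with $-\sigma$ in place of $\sigma$.

\medskip
\emph{Step 3: finitely many cells.} Number the index set as $\gamma=1,2,\dots$, and fix a countable dense set
$\mathcal D\subset\HH$. Let $G_0$ be a $\mu_*$-integrable series, with positive coefficients, of all the functions
$|\ip\xi{k_j}|^2$ and $\ip{A\xi}\xi$ with $j\ge1$ and $\xi\in\mathcal D$. Choose positive $t_\gamma\to\infty$ so slowly that
the function $G$, equal to $t_\gamma G_0$ on $X_\gamma$, is still $\mu_*$-integrable.

Fix $J\ge1$, start from $\mu_*$, and let $\ell$ decrease from a sufficiently large value. At level $\ell$, take
those $\gamma\le J$ for which more than one atom remains in $X_\gamma$ and the masses of these atoms lie in
$(2^{-\ell-1},2^{-\ell}]$. Pair the atoms within each such $X_\gamma$, and apply Step 2 to all the pairs at once. Of
the two choices $\pm\sigma$, take one that does not increase the integral of $G$.

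Only levels with $2^{-\ell}<w$ occur. The closeness parameters, including that of Step 1, therefore sum to at
most $Cw^{1/b}$. If $w_1(L)$ is small, then $\ell\ge\ell_0(L)$ throughout, and by induction every intermediate measure
is $w^{1/(2b)}$-close to Lebesgue measure. So Step 2 is always applicable. The final measure $\mu_J$ has exactly one
atom in $X_\gamma$, of mass $\|u_\gamma\|_1$, for each $\gamma\le J$. Moreover $\int G\,d\mu_J\le\int G\,d\mu_*$.

\medskip
\emph{Step 4: the limit.} Each $X_\gamma$ is finite. So along a subsequence of the $\mu_J$, the atom in each
$X_\gamma$ is eventually a fixed point $x_\gamma$. Let $\mu=\sum_\gamma\|u_\gamma\|_1\delta_{x_\gamma}$.

For $\xi\in\mathcal D$ and fixed $j$, the bound on $\int G\,d\mu_J$ shows that the $\mu_J$-integrals of $|\ip\xi{k_j}|^2$ and
$\ip{A\xi}\xi$ over $\bigcup_{\gamma>\gamma_0}X_\gamma$ tend to zero as $\gamma_0\to\infty$, uniformly in $J$. By
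\eqref{inv} and density, this holds for every $\xi\in\HH$. By Chebyshev's inequality, it also holds for the measures
of the level sets in \eqref{c1} and \eqref{c2}. Hence all quantities in \eqref{c1}--\eqref{c4} converge along the
subsequence, and $\mu$ is $w^{1/(2b)}$-close to Lebesgue measure. \qed

\end{document}
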